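# An Osgood threshold in nonlinear photoacoustic tomography with memory: invisible initial pressures, and uniqueness in one space variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which memory kernels boundary measurements determine the initial pressure in a Westervelt equation with a smooth damping coefficient $d(x,t)$. For a completely monotone kernel with attenuation law $\alpha(\omega)$, consider the Osgood condition $\int_1^\infty \frac{d\omega}{\omega(1+\alpha(\omega))}=\infty$. Suppose it fails, as it does for fractional kernels. Then, in dimensions one to three, for unit sound speed, constant nonlinearity and any finite recording time, there is a smooth $d$ arbitrarily close to $1$ for which a sequence of nonzero smooth initial pressures, tending to zero, generates no signal. This disproves the local uniqueness theorem of Gupta, Dey, Tala and Roy in its stated generality. If the condition holds, we prove global uniqueness for smooth solutions recorded up to the travel time, in dimension one and under radial symmetry. In these two classes the condition is therefore necessary and sufficient.

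## 1. Introduction

In photoacoustic tomography (PAT), a light pulse creates a pressure $f$ inside a body $\Omega$, and one tries to recover $f$ from the sound recorded on $\partial\Omega$. Tissue attenuates sound at a rate that grows with frequency, which is commonly modeled by a memory term. Gupta, Dey, Tala and Roy [1] study the model

$$
\begin{aligned}
&u_{tt}-c^2(x)\Delta u-d(x,t)\,\mathcal M*\Delta u_t=\eta(x,t)(u^2)_{tt}\quad\text{in }\mathbb R^n\times(0,T),\\
&u(\cdot,0)=f,\qquad u_t(\cdot,0)=0,
\end{aligned}\tag{1}
$$

where $n\le3$ and $*$ is convolution over $(0,t)$. Their Theorem 5 asserts that the forward map $\mathcal W f=u|_{\partial\Omega\times[0,T]}$ is locally injective for every nonnegative, nonincreasing, integrable kernel $\mathcal M$. We determine how singular the kernel can be before such a statement fails.

We work with the standard kernels of viscoelasticity, the completely monotone ones:

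$$
\mathcal M(t)=\int_{[0,\infty)}e^{-\rho t}\,d\mu(\rho),\qquad \mu\ge0,\qquad 0<\int\frac{d\mu(\rho)}{1+\rho}<\infty .\tag{2}
$$

With a hat denoting the Laplace transform, put

$$
\Phi(s)=s\widehat{\mathcal M}(s),\qquad \kappa(s)=\frac{s}{\sqrt{1+\Phi(s)}},\qquad \alpha(\omega)=\operatorname{Re}\kappa(i\omega).
$$

When $c=d=1$, a linear plane wave of frequency $\omega$ is damped by $e^{-\alpha(\omega)\ell}$ over a distance $\ell$. The deciding condition is

$$
\int_1^\infty\frac{d\omega}{\omega\,(1+\alpha(\omega))}=\infty .\tag{O}
$$

For lossless media, uniqueness in optimal time is due to Stefanov and Uhlmann [2]. Acosta and Palacios [3] treat a regular memory term, Huang, Kian, Soccorsi and Yamamoto [4] a fractional attenuation of lower order, and Moon, Dey and Roy [5] a time-dependent friction. Strong attenuation with time-independent coefficients is studied in [6, 7]. Singular kernels are known to smooth wave fronts [8, 9], and their geometric optics is developed in [10]. Smoothing, however, does not by itself destroy uniqueness.

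For waves without memory, smooth time-dependent potentials can destroy unique continuation [11] and produce invisible solutions [12]. Those constructions use rays tangent to a hypersurface, so they need $n\ge2$. Under geometric control the potential also cannot be small [12, Remark 1.9]. We know of no earlier necessary and sufficient condition on a memory kernel for uniqueness in PAT.

Our first result, Theorem 4, is that (O) implies global uniqueness among smooth solutions of (1), once the recording time reaches the travel time. It holds for $n=1$, and for $n=2,3$ under radial symmetry. It allows variable coefficients and requires no smallness.

Our second and main result, Theorem 6, is that nothing weaker than (O) suffices. If (O) fails, then for $n=1,2,3$, $c=1$, constant $\eta$ and any finite $T$, an arbitrarily small smooth radial perturbation of $d=1$ makes a sequence of initial pressures $f_j\to0$ invisible. This happens even for bounded kernels, which have finite propagation speed.

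The construction uses a feature of the memory term. A rapidly varying initial pressure splits into travelling waves, which are absorbed, and a part that relaxes in place. On the standing part $\mathcal M*\Delta u_t$ does not vanish, so a small change of $d$ there can cancel the weak waves arriving from a neighboring layer. A layer of frequency $\omega$ needs thickness somewhat more than $\log\omega/\alpha(\omega)$. Infinitely many layers, with $\log\omega$ growing geometrically, fit into a bounded region exactly when (O) fails.

Gluing solutions along accumulating layers and defining a coefficient by division is the classical method of Pliś [13], also used in [11]. Osgood conditions on the modulus of continuity of coefficients govern other uniqueness problems [14, 15]. The subordination formula that we use is in Prüss [9, Section 4].

Section 2 treats the kernel and the forward problem. Section 3 proves uniqueness, and Section 4 constructs the invisible pressures. Section 5 states the resulting equivalence and evaluates it for common kernels. Section 6 concludes.

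## 2. Analysis of the memory kernel and the forward problem

Throughout, $n\le3$, $T<\infty$, and $\mathcal M$ satisfies (2). The coefficients $c,d,\eta$ are smooth and bounded with all derivatives, and $\inf c,\inf d>0$. Put $X^m=C^2([0,T];H^m(\mathbb R^n))$. A *solution* is a real function $u\in\bigcap_mX^m$ that satisfies the equation and $\inf(1-2\eta u)>0$.

We use three facts from [16, Theorems 5.2, 6.2, 7.3].

- Suppose $F\ge0$ on $(0,\infty)$, $F(0+)$ is finite, and $F$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}F\ge0$ on the upper half-plane. Then $F$ is a *complete Bernstein function*: $F(s)=a+bs+\int\frac{s}{s+\rho}d\lambda(\rho)$ with $a,b\ge0$ and $\lambda\ge0$ a measure on $(0,\infty)$.
- For such $F\not\equiv0$, one has $1/F=b'+\int_{[0,\infty)}\frac{d\lambda'(\rho)}{s+\rho}$ with $b',\lambda'\ge0$.
- If also $F(0+)=0$, then $e^{-\tau F}$ is the Laplace transform of a probability measure on $[0,\infty)$ for each $\tau\ge0$.

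The Bernstein structure of $\kappa$ in the next lemma is known [9, 17].

**Lemma 1.**

(a) *The function $\alpha$ is nondecreasing, and is either identically zero or positive on $(0,\infty)$. For $\operatorname{Re}s\ge0$, $s\ne0$, we have $|1+\Phi(s)|\ge1$ and $\frac12\alpha(|s|)\le\operatorname{Re}\kappa(s)\le|\kappa(s)|\le|s|$. Moreover,*

$$
\alpha(\omega)\le |1+\Phi(i\omega)|^{-3/2}\int\frac{\omega^2\rho}{\omega^2+\rho^2}\,d\mu(\rho)\le2\alpha(\omega).\tag{3}
$$

(b) *There are probability measures $\pi_\tau$ with $\widehat\pi_\tau=e^{-\tau\kappa}$. The function $P(t,\tau)=\pi_\tau([0,t])$ is nonincreasing in $\tau$. For $0<t\le T$ and every $K>0$,*

$$
P(t,\tau+\tau')\le C_Ke^{-K\tau'}P(t,\tau),\qquad \int_0^\infty\tau P(t,\tau)\,d\tau=G(t):=\frac{t^2}2+\int_0^t\mathcal M(t-t')\,t'\,dt'.\tag{4}
$$

(c) *$\widehat{\mathcal M}/(1+\Phi)$ is the Laplace transform of a function $\Gamma$ with values in $[0,1]$, and $\Gamma\ge\Gamma_0>0$ on $[0,T]$.*

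*Proof.* (a) We have $\Phi(s)=\int\frac s{s+\rho}d\mu$. For $\operatorname{Im}s>0$ this gives $0\le\arg(1+\Phi(s))\le\arg s$, so $\operatorname{Im}\kappa(s)>0$. Since $\kappa(0+)=0$,

$$
\kappa(s)=bs+\int\frac s{s+\rho}\,d\lambda(\rho),\qquad \alpha(\omega)=\int\frac{\omega^2}{\omega^2+\rho^2}\,d\lambda(\rho).
$$

For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}\frac s{s+\rho}\ge\frac{|s|^2}{2(|s|^2+\rho^2)}$. This proves everything except (3). With $\vartheta=\arg(1+\Phi(i\omega))\in[0,\pi/2)$, we have $\alpha(\omega)=\omega|1+\Phi(i\omega)|^{-1/2}\sin(\vartheta/2)$. Now (3) follows from $\sin(\vartheta/2)\le\sin\vartheta\le2\sin(\vartheta/2)$.

(b) Since $\pi_{\tau+\tau'}=\pi_\tau*\pi_{\tau'}$, we have $P(t,\tau+\tau')\le P(t,\tau)P(T,\tau')$. Also $P(T,\tau')\le e^{sT-\tau'\kappa(s)}$ for $s>0$. Here $\kappa(s)\to\infty$, because $\Phi(s)\le s\Phi(1)$ for $s\ge1$. Both sides of the identity in (4) are monotone in $t$ and have Laplace transform $1/(s\kappa^2)$, and $G$ is continuous.

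(c) The function $1/(1+\Phi)$ is the transform of a positive measure $J$ of mass at most $1$. Put $\Gamma(t)=1-J([0,t])$. Then $\Gamma=\mathcal M*J\ge\mathcal M\,(1-\Gamma)$ almost everywhere, so we may take $\Gamma_0=\mathcal M(T)/(1+\mathcal M(T))$. ∎

For the radial reduction we also need (1) with $\Delta$ replaced by $L=\Delta-q$, where $q\in C_c^\infty(\mathbb R^n)$. The next theorem is of a standard type; compare [18].

**Theorem 2.** *There is $\delta>0$ such that (1), with $L$ in place of $\Delta$, has a solution $Sf$ whenever $f\in C_c^\infty$ and $\|f\|_{H^5}\le\delta$. The linear problem, with $\eta=0$, has a solution $S_0f$ for all $f\in C_c^\infty$. For $m\ge2$,*

$$
\|Sf\|_{X^m}+\|S_0f\|_{X^m}\le C_m\|f\|_{H^{m+3}},\qquad \|Sf-S_0f\|_{X^m}\le C_m\|f\|_{H^{m+5}}^2.\tag{5}
$$

*Proof.* For $y\in C([0,T];L^2)$ put $y_\rho=e^{-\rho t}*y$, so that $y=y_\rho'+\rho y_\rho$. Then

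$$
\mathcal D(t):=\int_0^t(\mathcal M*y,y)=\int\Big(\tfrac12\|y_\rho(t)\|^2+\rho\int_0^t\|y_\rho\|^2\Big)d\mu\ge0.\tag{6}
$$

By the Cauchy–Schwarz inequality, $\|\mathcal M*y\|^2\le\Phi(1)\int(1+\rho)\|y_\rho\|^2d\mu$. Hence $\int_0^t\|\mathcal M*y\|^2\le C\sup_{[0,t]}\mathcal D$.

For $m\ge4$ let

$$
\mathcal E_m(t)=\sup_{[0,t]}\big(\|u_t\|_{H^m}^2+\|u\|_{H^{m+1}}^2\big)+\int_0^t\|\mathcal M*u_t\|^2_{H^{m+1}}.
$$

While $\mathcal E_4$ is small, $1-2\eta u\ge\frac12$ and $u,\nabla u,u_t,u_{tt}$ are bounded. The equation and Moser's inequalities then give $\int_0^t\|u_{tt}\|^2_{H^{m-1}}\le C\mathcal E_m(t)$. Divide the equation by $d$ and apply $\partial_x^\beta$ with $|\beta|\le m$. The commutator estimate gives

$$
\frac{1-2\eta u}{d}\,\partial_x^\beta u_{tt}-\frac{c^2}d\Delta\partial_x^\beta u-\mathcal M*\Delta\partial_x^\beta u_t=F_\beta,\qquad\int_0^t\|F_\beta\|_{L^2}^2\le C\mathcal E_m(t).
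$$

Testing with $\partial_x^\beta u_t$ and using (6), we obtain

$$
\mathcal E_m(t)\le C\|f\|^2_{H^{m+1}}+C\Big(\mathcal E_m(t)\int_0^t\mathcal E_m\Big)^{1/2}.
$$

Grönwall's inequality gives $\mathcal E_m\le C_m\|f\|^2_{H^{m+1}}$. For small $\delta$ the bound on $\mathcal E_4$ therefore persists up to time $T$. The same estimate holds uniformly for the usual Friedrichs regularization, and compactness yields a solution.

The equation bounds $u_{tt}$ in $H^m$ by $C\mathcal E_{m+2}^{1/2}$, which proves the first estimate in (5). For the second, apply the linear estimate to $Sf-S_0f$. It has zero initial data, and its source $\eta((Sf)^2)_{tt}$ is bounded in $H^{m+2}$ by $C\|Sf\|^2_{X^{m+2}}$. ∎

The difference $w=u_1-u_2$ of two solutions satisfies

$$
aw_{tt}+b_1w_t+b_0w=c^2Lw+d\,\mathcal M*Lw_t,\tag{7}
$$

where $a=1-\eta(u_1+u_2)$, $b_1=-2\eta(u_1+u_2)_t$ and $b_0=-\eta(u_1+u_2)_{tt}$. Note that $\inf a>0$.

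**Lemma 3.** *Solutions are unique. If two solutions agree on the boundary of a ball for $0\le t\le T$ and have the same initial pressure outside it, then they agree outside it.*

*Proof.* Multiply (7) by $w_t/d$ and integrate over $\mathbb R^n$, or over the exterior of the ball. There are no boundary terms, and the leading memory term is nonnegative by (6). Grönwall's inequality gives $w=0$. ∎

## 3. Theory of the inverse problem under the Osgood condition

From now on $\Omega=\{|x|<r_0\}$.

**Theorem 4.** *Assume (O). Let $u_1,u_2$ be solutions of (1) with initial pressures $f_1,f_2\in C_c^\infty(\Omega)$, and suppose that $u_1=u_2$ on $\partial\Omega\times[0,T]$. If $n\ge2$, assume that $c,d,\eta$ are radial, and that either $f_1,f_2$ are radial or $\eta=0$. Put*

$$
c_*=\inf_{\Omega\times[0,T]}\Big(\frac{c^2+d\,\mathcal M(0+)}{1-\eta(u_1+u_2)}\Big)^{1/2}\in(0,\infty].
$$

*Then $f_1=f_2$ within distance $c_*T$ of $\partial\Omega$. In particular, $f_1=f_2$ if $c_*T\ge r_0$.*

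The proof truncates the kernel at a level adapted to the size of $u_1-u_2$. For $R\ge1$, let $\mathcal M_R$ and $\Phi_R$ be defined by the measure $\mu|_{[0,R]}$, and put $K_R=-\mathcal M_R'$. Set

$$
m_R=\mu([0,R]),\quad A_R=\int_{[0,R]}\rho\,d\mu,\quad \varepsilon_R=\int_{(R,\infty)}\frac{d\mu}\rho,\quad \Lambda_R=1+\frac{A_R}{(1+m_R)^{3/2}}.
$$

Thus $\|\mathcal M-\mathcal M_R\|_{L^1(0,\infty)}=\varepsilon_R\to0$ and $m_R\uparrow\mathcal M(0+)$.

**Lemma 5.**

(a) *If $z$ is continuous and $g=(1+m_R)z-K_R*z$, then $|\partial_t(K_R*z)(t)|\le\frac{2A_R}{1+m_R}\sup_{[0,t]}|g|$.*

(b) *If $R$ is large and $\alpha(R)\le R^{1/4}$, then $\Lambda_R\le1+12\alpha(R)$ and $\varepsilon_R\le CR^{-1/4}$.*

*Proof.* (a) Since $\Phi_R=m_R-\widehat K_R$, we have $K_R*z=H*g$, where

$$
\widehat H=\frac{\widehat K_R}{1+\Phi_R}=\frac{1+m_R}{1+\Phi_R}-1.
$$

This tends to zero at infinity. By the second fact quoted from [16], $H$ is therefore completely monotone. Its initial value is $\lim_{s\to\infty}s\widehat H(s)=A_R/(1+m_R)$. Now use $(H*g)'=H(0)g+H'*g$ and $\int|H'|\le H(0)$.

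(b) We have $|1+\Phi(iR)|\le1+m_R+R\varepsilon_R$, so (3) gives

$$
\alpha(R)\ge\frac{A_R+R^2\varepsilon_R}{4(1+m_R+R\varepsilon_R)^{3/2}}.
$$

If $R\varepsilon_R>1+m_R$, then $\alpha(R)\ge\frac1{12}(R/\varepsilon_R)^{1/2}$, which is excluded for large $R$. Hence $A_R+R^2\varepsilon_R\le12\alpha(R)(1+m_R)^{3/2}$. Both claims follow, since $1+m_R\le CR$. ∎

*Proof of Theorem 4.* By Lemma 3, $w=u_1-u_2$ vanishes outside $\Omega$, and radial data give radial solutions. If $n\ge2$ and $\eta=0$, replace $w$ by any one of its real spherical harmonic coefficients. If $n=1$, treat each half of $\Omega$ separately.

In each case let $x$ now denote the depth below $\partial\Omega$. Equation (7) becomes

$$
p:=aw_{tt}+b_1w_t+b_0w=c^2\sigma+d\,\mathcal M*\sigma_t,\qquad \sigma:=w_{xx}+q_1(x)w_x+q_0(x)w.\tag{8}
$$

Here $q_0,q_1$ are smooth for $x<r_0$, and $w=0$ for $x\le0$.

Fix $0<x_*<\min(r_0,c_*T)$ and $\gamma_0\in(1/c_*,T/x_*)$. For $y\le x_*$ let

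$$
\mathcal T(y)=\{0\le x\le y,\ 0\le t\le T-\gamma_0x\}.
$$

Define

$$
\gamma=\Big(\frac a{c^2+dm_R}\Big)^{1/2},\qquad Q=\frac a\gamma\,w_{tx},\qquad E_R(y)=\max_{\mathcal T(y)}\big(|p|+|Q|\big).
$$

We take $R$ so large that $\gamma\le\gamma_0$. The function $E_R(y)$ is continuous in $y$, vanishes at $y=0$, and is nondecreasing in both $y$ and $R$. Uniformly in $R$, we have $\gamma\asymp(1+m_R)^{-1/2}$, and the first derivatives of $\log\gamma$ are bounded. All constants below are independent of $R$ and $y$. We write $E=E_R(y)$.

*Step 1: lower order terms.* At $t=0$, (8) reads $c^2\sigma=p$. This is an ordinary differential equation for $w(\cdot,0)$ with zero data at $x=0$, so $|w|+|w_x|\le CE$ at $t=0$. Integrating $w_{tx}$ in $x$ and in $t$, and using the definition of $p$, we get

$$
\gamma^{-1}(|w_t|+|w_{tx}|)+|w|+|w_x|+|w_{tt}|\le CE\quad\text{on }\mathcal T(y).\tag{9}
$$

*Step 2: the memory term.* Put $z=\sigma-\sigma(\cdot,0)$ and $e=d\,(\mathcal M-\mathcal M_R)*\sigma_t$. Since $\sigma_t(\cdot,0)=0$ and $\sigma_t,\sigma_{tt}$ are bounded, $|e|+|e_t|\le C\varepsilon_R$. By (8),

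$$
p-p(\cdot,0)-e=c^2z+d\,(m_Rz-K_R*z).\tag{10}
$$

Evaluate this at a point where $|z|$ is largest on $\mathcal T(y)$. As $K_R\ge0$ and $\int K_R\le m_R$, we find $|z|\le C(E+\varepsilon_R)$. By (10), the same bound holds for $m_Rz-K_R*z$. Differentiating (10) in $t$ and applying Lemma 5(a) gives

$$
|p_t-(c^2+dm_R)\sigma_t|\le C\Big(1+\frac{A_R}{1+m_R}\Big)(E+\varepsilon_R).\tag{11}
$$

*Step 3: integration in depth.* By (9), $p_x=\gamma Q_t+O(E)$ and $Q_x=\gamma(c^2+dm_R)\sigma_t+O(E)$. Together with (11), this yields

$$
|(\partial_x\mp\gamma\partial_t)(p\pm Q)|\le C\Lambda_R\,\big(E_R(x)+\varepsilon_R\big).
$$

Follow a characteristic in the direction of decreasing $x$. Since $\gamma\le\gamma_0$, it cannot leave through the top of $\mathcal T(y)$. If it reaches $t=0$, where $Q=0$, continue along the other family. Grönwall's inequality then gives, for $y'<y$,

$$
E_R(y)+\varepsilon_R\le\big(E_R(y')+\varepsilon_R\big)\,e^{C\Lambda_R(y-y')}.\tag{12}
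$$

*Step 4: the Osgood argument.* Suppose that $w\not\equiv0$ on $\mathcal T(x_*)$. Let $R_j=\exp(2^j)$ and $\delta_j=R_j^{-1/8}$. By (9) and monotonicity in $R$, for all large $j$ there is a first $y_j\in(0,x_*)$ with $E_{R_j}(y_j)=\delta_j$. Also $E_{R_j}(y_{j+1})\le\delta_{j+1}=\delta_j^2$, so $y_{j+1}<y_j$.

If $j$ is large and $\alpha(R_j)\le R_j^{1/4}$, then (12) and Lemma 5(b) give

$$
\delta_j\le C\delta_j^2\,e^{C(1+\alpha(R_j))(y_j-y_{j+1})},\qquad\text{hence}\qquad y_j-y_{j+1}\ge\frac{2^j}{C(1+\alpha(R_j))}.
$$

Since $\alpha$ is nondecreasing, (O) implies $\sum_j2^j/(1+\alpha(R_j))=\infty$. The indices with $\alpha(R_j)>R_j^{1/4}$ contribute only a finite amount to this sum. Thus $\sum(y_j-y_{j+1})=\infty$, which is impossible. So $w=0$ on $\mathcal T(x_*)$, and the theorem follows. ∎

## 4. Construction of invisible initial pressures

**Theorem 6.** *Assume that (O) fails. Let $n\in\{1,2,3\}$, let $c=1$, and let $\eta$ be any real constant. Fix $r_0,T,\varepsilon>0$ and $m\in\mathbb N$. Then there are a smooth radial $d(x,t)>0$, a compact set $\mathcal K\subset\Omega$, and nonzero radial functions $f_j\in C_c^\infty(\Omega)$ such that:*

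1. *$\|d-1\|_{C^m(\mathbb R^n\times[0,T])}<\varepsilon$, and $d=1$ for $x\notin\mathcal K$;*
2. *the $f_j$ have disjoint supports and tend to zero in $C^\infty$;*
3. *for each $j$, problem (1) with $f=f_j$ has a solution, and it vanishes for $x\notin\mathcal K$, $0\le t\le T$.*

In particular $\mathcal Wf_j=\mathcal W0$ for every $j$. These coefficients and kernels satisfy the hypotheses of [1], so Theorem 5 there fails at $f_0=0$. The case $\eta=0$ likewise contradicts the observability estimate [1, Proposition 4] on which it rests.

We first build one invisible solution in a given shell $0<r_1<|x|<r_2$. Choose a smooth $\varrho>0$ on $\mathbb R$, equal to $x^{(n-1)/2}$ on $[r_1,r_2]$ and to $1$ outside a compact set. Put

$$
q=\varrho''/\varrho,\qquad L=\partial_x^2-q,\qquad\tilde\eta=\eta/\varrho .
$$

Then $-(Lv,v)=\|\varrho(v/\varrho)'\|^2\ge0$. If $v$ is supported in $r_1<x<r_2$, the radial function $u=v/\varrho$ solves the equation in (1) precisely when

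$$
v_{tt}-Lv-d\,\mathcal M*Lv_t=\tilde\eta\,(v^2)_{tt}.\tag{13}
$$

In this section, $S$ and $S_0$ are the operators of Theorem 2 for (13) on $\mathbb R$ with $d=1$. Constants may depend on $\mathcal M,T,\eta,\varrho$ and on orders of differentiation.

The kernel may be singular at $t=0$, so we begin with regularity in time.

**Lemma 7.** *Let $\mathcal F\subset C_c^\infty(\mathbb R)$ be bounded in every $H^m$ and contained in $\{\|f\|_{H^5}\le\delta\}$. The following hold with constants uniform over $f,g\in\mathcal F$.*

(a) *For every $\beta$ there is $m$ such that $|\partial_{x,t}^\beta Sf|+|\partial_{x,t}^\beta(\mathcal M*L(Sf)_t)|\le C_\beta t^{-|\beta|}\|f\|_{H^m}$.*

(b) *If $f=g$ on an open interval $I$, then $|\partial^\beta_{x,t}(Sf-Sg)|\le C_{\beta,i}t^i$ on $I\times(0,T]$ for all $\beta$ and $i$. The constants do not depend on $I$.*

*Proof.* (a) Let $D=t\partial_t$ and $v=Sf$. Rescaling the convolution integral to $(0,1)$ shows that

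$$
D(\mathcal M*y)=((D+1)\mathcal M)*y+\mathcal M*Dy .
$$

By (2), $|D^j\mathcal M(t)|\le C_j\mathcal M(t/2)$, which is integrable on $(0,T)$. Suppose that $D^iv$ and $D^iv_t$, $i\le j$, are bounded in every $H^m$. The identity

$$
v_{tt}=\frac{Lv+\mathcal M*Lv_t+2\tilde\eta v_t^2}{1-2\tilde\eta v}
$$

bounds $D^iv_{tt}$ for $i\le j$. It therefore bounds $D^{j+1}(v,v_t)=D^j(tv_t,tv_{tt})$. The induction starts from (5). Every term contains $v$ or one of its derivatives as a factor, so each bound is linear in some Sobolev norm of $f$.

(b) Let $w=Sf-Sg$ and $e_j(t)=\sum_{i\le j}\sup_{I\times[0,t]}(|\partial_x^iw|+|\partial_x^iw_t|)$. The initial data of $w$ vanish on $I$, and (7) is local in $x$. Hence $e_j(t)\le C_jt\,e_{j+2}(t)$. Iterating gives $e_j(t)\le C_{j,i}t^i$. The bounds for time derivatives follow by interpolation with (a) on $[t/2,t]$. ∎

The next lemma gives one layer. Its field is very small away from the center, while its memory term at the center keeps one sign for all $t>0$. Since (O) fails, $\alpha>0$ on $(0,\infty)$.

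**Lemma 8.** *There are $\omega_*,c_0>0$ with the following property. Let $\omega\ge\omega_*$ and $x_0\in\mathbb R$, let $N\ge1$ be an integer with $2^N\le\omega$, and put*

$$
\ell=\frac{4N\log\omega}{\alpha(\omega)}.
$$

*Then there is $b\in C_c^\infty(\mathbb R)$, supported in $|x-x_0|\le\ell/2$, such that $\|b\|_{H^m}\le C_m\omega^{8m+1}$ and $z=S_0b$ satisfies, for $0\le t\le T$,*

$$
\|z(\cdot,t)\|_{L^2(|x-x_0|>\ell)}\le C\omega^{-N},\tag{14}
$$

$$
-(\mathcal M*Lz_t)(x_0,t)\ge c_0G(t).\tag{15}
$$

*The constants do not depend on $\omega,N,x_0$.*

*Proof. Step 1: definition.* Put $\epsilon=\omega^{-2}$ and $h=\omega^{-8}$. Fix even nonnegative functions $\theta,\psi\in C_c^\infty(-1,1)$. We require that $\int\theta=1$, that $\psi$ is nonincreasing on $[0,1]$, and that $\psi(y)=1-y^2$ for $|y|\le\frac12$. Write $\theta_\epsilon=\epsilon^{-1}\theta(\cdot/\epsilon)$ and $\psi_h=\psi((\cdot-x_0)/h)$.

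Let $\mathsf C(\tau)=\cos(\tau\sqrt{-L})$, which propagates with speed one. Define

$$
\mathsf A=\int\theta_\epsilon(\tau)\mathsf C(\tau)\,d\tau,\qquad \mathsf B=-\int\theta_\epsilon(\tau)\int_0^\tau(\tau-\tau')\mathsf C(\tau')\,d\tau'd\tau.
$$

These operators commute with $L$, have norm at most one on $L^2$, and satisfy $L\mathsf B=I-\mathsf A$. Set

$$
b=\mathsf B(I-\mathsf A)^{N-1}\psi_h .
$$

Then $\|b\|_{H^m}\le C_m2^Nh^{-m}$. The support of $b$ lies within $N\epsilon+h$ of $x_0$, and $N\epsilon+h\le\ell/2$ because $\alpha(\omega)\le\omega$.

The lossless waves $V=\mathsf C(\tau)\psi_h$ and $W=\mathsf C(\tau)Lb$ are bounded in $L^2$ by a fixed constant. They are related by

$$
W=(\delta_0-\theta_\epsilon)^{*N}*V,\tag{16}
$$

where $\delta_0$ is the Dirac mass and the convolution is over $\tau\in\mathbb R$.

The solution $z$ exists for all $t\ge0$. By (6) and $L\le0$, the energies of the functions $L^jz$ are bounded by their initial values. We may therefore take Laplace transforms, and we find $(s^2-(1+\Phi)L)\widehat{z_t}=Lb$. Hence

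$$
\widehat{z_t}=\frac1{(1+\Phi)\kappa}\int_0^\infty e^{-\kappa\tau}W\,d\tau,\qquad \widehat{\mathcal M}\,L\widehat{z_t}=\widehat\Gamma\int_0^\infty e^{-\kappa\tau}W_\tau\,d\tau .\tag{17}
$$

The second formula uses $LW=W_{\tau\tau}$ and $W_\tau|_{\tau=0}=0$.

*Step 2: proof of (14).* Work in $|x-x_0|>\ell$ and on the line $\operatorname{Re}s=1$. There $\widehat z=\widehat{z_t}/s$, $|s(1+\Phi)\kappa|\ge|s|^2$ and $\operatorname{Re}\kappa\ge\alpha(1)/2$.

If $|s|\ge\omega$, use that $W=0$ for $\tau<\ell/2$. The first integral in (17) then has $L^2$ norm at most $Ce^{-\ell\alpha(\omega)/4}=C\omega^{-N}$.

If $|s|\le\omega$, use that $V=0$ for $|\tau|\le N\epsilon$. By (16), the same integral equals

$$
\Big(1-\int\theta(y)\cosh(\epsilon\kappa y)\,dy\Big)^N\int_0^\infty e^{-\kappa\tau}V\,d\tau .
$$

The first factor has modulus at most $|\epsilon\kappa|^{2N}\le\omega^{-2N}$.

In both cases $\|\widehat z(s)\|\le C\omega^{-N}|s|^{-2}$. Laplace inversion gives (14).

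*Step 3: the lossless wave at the center.* Let $V_0=\frac12(\psi_h(x+\tau)+\psi_h(x-\tau))$. For $\tau\ge0$, Duhamel's formula reads

$$
V(x,\tau)=V_0(x,\tau)-\frac12\int_0^\tau\!\!\int_{|y-x|<\tau-\tau'}(qV)(y,\tau')\,dy\,d\tau'.
$$

It gives $\|V(\cdot,\tau)\|_{L^1}\le Che^{C\tau}$ by Grönwall's inequality, and then $|V-V_0|\le Che^{C\tau}$. For $\varphi(\tau)=V(x_0,\tau)$ we have

$$
\varphi'(\tau)=h^{-1}\psi'(\tau/h)-\frac12\sum_\pm\int_0^\tau(qV)(x_0\pm(\tau-\tau'),\tau')\,d\tau'.
$$

On each of these two segments, $V_0=\frac12\psi(\tau/h)+\frac12\psi((\tau-2\tau')/h)$, whose integral is at most $\min(\tau,h)$. So the sum is $O(\min(\tau,h)e^{C\tau})$.

Write $(\delta_0-\theta_\epsilon)^{*N}=\delta_0-\Psi$. The function $\Psi$ is even and supported in $[-1,1]$, and $|\Psi''|\le C2^N\epsilon^{-3}\le C\omega^7$. Since $\int_{-\tau-1}^{\tau+1}|\varphi|\le Che^{C\tau}$, we get $|(\Psi*\varphi)''|\le C\omega^{-1}e^{C\tau}$. By evenness, $(\Psi*\varphi)'(0)=0$. Now (16) gives

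$$
W_\tau(x_0,\tau)=h^{-1}\psi'(\tau/h)+O\big(\min(\tau,\omega^{-1})\,e^{C\tau}\big).
$$

For large $\omega$, therefore, $-W_\tau(x_0,\tau)\ge\tau/h^2$ on $[0,h/2]$, and $-W_\tau(x_0,\tau)\ge-C\omega^{-1}e^{C\tau}$ for all $\tau\ge0$.

*Step 4: proof of (15).* By (17), for almost every $t$,

$$
(\mathcal M*Lz_t)(x_0,t)=\int_0^\infty(\Gamma*\pi_\tau)(t)\,W_\tau(x_0,\tau)\,d\tau .
$$

Lemma 1 gives $\Gamma_0P(t,\tau)\le(\Gamma*\pi_\tau)(t)\le P(t,\tau)$ for $t\le T$. Put

$$
Y(t)=h^{-2}\int_0^{h/2}\tau P(t,\tau)\,d\tau\ \ge\ \tfrac18P(t,h/2).
$$

Split the integral at $\tau=h/2$. Step 3 and (4) give, for large $\omega$,

$$
-(\mathcal M*Lz_t)(x_0,t)\ge\Gamma_0Y(t)-C\omega^{-1}P(t,h/2)\ge\tfrac12\Gamma_0Y(t).
$$

By (4) again, $G(t)\le h^2Y(t)+CP(t,h/2)\le CY(t)$. This proves (15) almost everywhere, and continuity gives it everywhere. ∎

*Proof of Theorem 6. Step 1: the layers.* Let $\bar\omega_j=\exp((5/4)^j)$. Since $\alpha$ is nondecreasing,

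$$
\frac{\log\bar\omega_j}{5\,\alpha(\bar\omega_j)}\le\int_{\bar\omega_{j-1}}^{\bar\omega_j}\frac{d\omega}{\omega\alpha(\omega)} .
$$

The right sides are summable because (O) fails. Hence there are integers $\bar N_j\to\infty$, with $\bar N_1=1$ and $\bar N_{j+1}-\bar N_j\in\{0,1\}$, such that

$$
\sum_j\frac{\bar N_j\log\bar\omega_j}{\alpha(\bar\omega_j)}<\infty .
$$

For a large integer $j_0$ and $k\in\mathbb Z$, set

$$
\omega_k=\bar\omega_{j_0+|k|},\quad N_k=\bar N_{j_0+|k|},\quad \ell_k=\frac{4N_k\log\omega_k}{\alpha(\omega_k)},\quad a_k=\omega_k^{-N_k}.
$$

Constants below are independent of $k$ and $j_0$. For large $j_0$,

$$
2^{N_k}\le\omega_k,\qquad \ell_k\ge\omega_k^{-1},\qquad \omega_{k\pm1}\le\omega_k^{5/4},\qquad a_{k\pm1}^2\le a_k^{3/2}.
$$

For any fixed $C,\nu>0$, we also have

$$
\sum_k\omega_k^Ca_k^\nu<\infty,\qquad\text{and this sum tends to }0\text{ as }j_0\to\infty.\tag{18}
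$$

Put $x_0=(r_1+r_2)/2$ and $x_{k+1}-x_k=2(\ell_k+\ell_{k+1})$. For large $j_0$, the limits $x_{\pm\infty}$ lie in $(r_1,r_2)$. Let $b_k$ be given by Lemma 8 for $(\omega_k,N_k,x_k)$, and put $g_k=a_kb_k$. By (18), the functions $g_k$ and $g_k+g_{k+1}$, over all $k$ and all large $j_0$, form a family as in Lemma 7. Define

$$
z_k=Sg_k,\qquad v_k=S(g_k+g_{k+1}).
$$

*Step 2: neighboring solutions nearly agree.* Let $I_k=\{|x-x_k|<\omega_k^{-1}\}$. Call a family of functions $e_k$ *negligible* if, for all $\beta$ and $i$, there is $C$ with

$$
|\partial_{x,t}^\beta e_k|\le C\omega_k^C\,a_k^{4/3}\,t^i\quad\text{on }I_k\times(0,T].
$$

We claim that $v_k-z_k$ and $v_{k-1}-z_k$ are negligible. Write

$$
v_k-z_k=S_0g_{k+1}+(S-S_0)(g_k+g_{k+1})-(S-S_0)g_k.
$$

By (14) and (5), its norm in $L^2(I_k\times(0,T))$ is at most

$$
C\omega_k^C(a_k^2+a_{k+1}^2)\le C\omega_k^Ca_k^{3/2}.
$$

Since $g_{k+1}=0$ on $I_k$, Lemma 7(b) shows that $v_k-z_k$ is uniformly bounded in every $C^m(I_k\times[0,T])$ and vanishes to infinite order at $t=0$. Rescale $I_k$ to unit length, and use

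$$
\|e\|_{C^m}\le C\|e\|_{L^2}^{8/9}\|e\|_{C^{m'}}^{1/9}
$$

with $m'$ large. This bounds each derivative by $C\omega_k^Ca_k^{4/3}$. Taylor's formula in $t$ supplies the factor $t^i$. The proof for $v_{k-1}-z_k$ is the same.

*Step 3: gluing.* Let $J_k=\{|x-x_k|\le\omega_k^{-60}\}$. Choose smooth step functions $\chi_k$ that increase from $0$ to $1$ within the interior of $J_k$, with $|\chi_k^{(i)}|\le C_i\omega_k^{60i}$. Set

$$
v=\sum_{k\in\mathbb Z}(\chi_k-\chi_{k+1})\,v_k .
$$

By (5) and (18), the series converges in every $X^m$, and its sum tends to zero there as $j_0\to\infty$. The function $v$ is supported in $x_{-\infty}\le x\le x_\infty$. Its initial data are $v(\cdot,0)=\sum g_k$ and $v_t(\cdot,0)=0$. The $g_k$ have disjoint supports and are nonzero by (15), so $v(\cdot,0)\ne0$. Put

$$
\mathcal B=\mathcal M*Lv_t,\qquad \mathcal R=v_{tt}-Lv-\mathcal B-\tilde\eta(v^2)_{tt}.
$$

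Between $J_k$ and $J_{k+1}$ we have $v=v_k$. Hence $\mathcal R$ vanishes outside the intervals $J_k$, and also near their endpoints.

On $I_k$ we have $v=z_k+e_k$, where $e_k=\chi_k(v_k-z_k)+(1-\chi_k)(v_{k-1}-z_k)$ is negligible. Since $z_k$ is an exact solution,

$$
\mathcal R=\partial_t^2e_k-Le_k-\mathcal M*L\partial_te_k-\tilde\eta\,(2z_ke_k+e_k^2)_{tt}\quad\text{on }I_k.
$$

This is negligible too. Time derivatives pass through the convolution because $e_k$ vanishes to infinite order at $t=0$, and derivatives of $z_k$ are controlled by Lemma 7(a).

*Step 4: the damping coefficient.* Whenever $y_t(\cdot,0)=0$, we have $|\mathcal M*y_t|\le G(t)\sup_{[0,T]}|y_{tt}|$ at each $x$. On $J_k$, decompose

$$
v=S_0g_k+(S-S_0)g_k+e_k.
$$

By (5), $|\partial_xL\partial_t^2S_0g_k|\le C\|g_k\|_{H^7}\le Ca_k\omega_k^{57}$. Apply (15) at $x_k$, use this bound to move across $J_k$, and estimate the other two terms by (5) and Step 2. For large $j_0$ we obtain

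$$
-\mathcal B\ge a_kG(t)\big(c_0-C\omega_k^{-3}-C\omega_k^Ca_k^{1/3}\big)\ge\tfrac14c_0a_kt^2\quad\text{on }J_k\times[0,T].
$$

Lemma 7(a) also gives $|\partial_{x,t}^\beta\mathcal B|\le C\omega_k^Ca_kt^{-|\beta|}$ there. Define

$$
d=1+\frac{\mathcal R}{\mathcal B}\quad\text{on each }J_k\times(0,T],\qquad d=1\quad\text{elsewhere}.
$$

By the quotient rule, $|\partial^\beta_{x,t}(d-1)|\le C\omega_k^Ca_k^{1/3}t^i$ on $J_k$, for all $\beta$ and $i$. In view of (18), $d$ is smooth on $\mathbb R\times[0,T]$, including at $t=0$ and at $x=x_{\pm\infty}$. It tends to $1$ in $C^\infty$ as $j_0\to\infty$. By construction, $v$ solves (13) with this $d$.

*Step 5: one coefficient for a sequence of pressures.* We have shown that every shell contains the supports of a nonzero solution and of the corresponding $d-1$, both as small as we like in any fixed $C^m$ or $X^m$ norm, respectively for $d-1$ and the solution. Take disjoint shells, indexed by $j\ge1$, inside $\mathcal K=\{|x|\le r_0/2\}$. In the $j$-th shell choose $(d_j,f_j)$ with

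$$
\|d_j-1\|_{C^{m+j}}+\|f_j\|_{C^{m+j}}<2^{-j}\min(\varepsilon,\tfrac12).
$$

Put $d=1+\sum_j(d_j-1)$. The $j$-th solution vanishes identically outside its own shell, so it also solves (1) with this $d$. ∎

## 5. The threshold and examples

**Corollary 9.** *Let $n=1$ and $c=1$, let $\eta$ be constant, and let $T>r_0$. Then (O) holds if and only if, for every $d$ as in Section 2, the map $\mathcal W$ is injective on some neighborhood of $0$ in $C_c^\infty(\Omega)$. The same is true for $n=2,3$ when $d$ and the initial pressures are required to be radial.*

*Proof.* For small initial pressures, (5) gives $c_*T\ge r_0$, so Theorem 4 applies. The converse is Theorem 6. ∎

For bounded kernels, the condition can be read directly from the behavior of $\mathcal M'$ at zero.

**Proposition 10.** *If $\mathcal M(0+)<\infty$, then (O) is equivalent to*

$$
\int_0^1\frac{dt}{t\,(1+|\mathcal M'(t)|)}=\infty .
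$$

*Proof.* Here $\mu$ is finite and $|1+\Phi(i\omega)|\asymp1$. We have

$$
\rho e^{-\rho/\omega}\le\frac{\omega^2\rho}{\omega^2+\rho^2}\le1+\rho e^{1-\rho/\omega^2}.
$$

Thus (3) gives $C^{-1}|\mathcal M'(\omega^{-1})|\le\alpha(\omega)\le C(1+|\mathcal M'(\omega^{-2})|)$. Substitute $t=\omega^{-1}$ and $t=\omega^{-2}$. ∎

In the following table, $0<\nu<1$, $\gamma\ge0$, and $E_\nu$ is the Mittag-Leffler function. The asymptotics are for $t\to0$ and $\omega\to\infty$.

| Kernel | Behavior | Condition (O) |
|---|---|---|
| Finite sums of exponentials, such as $0.01e^{-2t}$ in the experiments of [1] | $\mathcal M'$ bounded | holds |
| $d\mu=\rho^{-2}(\log\log\rho)^\gamma d\rho$ on $\rho>e^e$ | $-\mathcal M'\asymp\log\frac1t\,(\log\log\frac1t)^\gamma$ | holds exactly when $\gamma\le1$ |
| Fractional Zener kernel $E_\nu(-t^\nu)$ | $-\mathcal M'\asymp t^{\nu-1}$ | fails |
| Abel kernel $t^{-\nu}$ | $\alpha\asymp\omega^{1-\nu/2}$ | fails |

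In the second row, for every $\gamma>0$, plane waves are damped faster than any power of the frequency over any positive distance. Theorem 4 nevertheless applies for $\gamma\le1$. So the threshold for uniqueness lies strictly beyond the threshold for such rapid damping.

When $\eta=0$, a positivity constraint does not restore uniqueness in Theorem 6. If $f_0\in C_c^\infty(\Omega)$ and $f_0\ge|f_1|$, then $f_0$ and $f_0+f_1$ are distinct nonnegative pressures with the same data.

Finally, the linear map that Theorem 6 perturbs is itself injective.

**Proposition 11.** *If $c=d=1$, $\eta=0$ and $T>r_0$, then $\mathcal W$ is injective on $C_c^\infty(\Omega)$ for every kernel (2).*

*Proof.* Suppose $\mathcal Wf=0$. The first formula in (17) holds on $\mathbb R^n$ with $W=\cos(\tau\sqrt{-\Delta})\Delta f$. Since $\kappa(s)\le s$, at each point of $\partial\Omega$ it gives

$$
\int_0^\infty e^{-\kappa\tau}W\,d\tau=O(s^2e^{-Ts})=O(e^{-T'\kappa})\qquad(s\to+\infty)
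$$

for every $T'<T$. By the support theorem for the Laplace transform, $W=0$ on $\partial\Omega\times[0,T]$. Lossless data recorded for a time greater than $r_0$ determine the initial pressure [2]. Hence $\Delta f=0$, and so $f=0$. ∎

## 6. Conclusion

For completely monotone kernels and smooth time-dependent damping, condition (O) marks the exact limit of uniqueness in (1), both in dimension one and in the radial class. When it fails, local uniqueness fails in each dimension $n\le3$, for some damping coefficient arbitrarily close to a constant and with any prescribed finite recording time.

The coefficient in our example depends on time and is constructed for the given $T$. We make no claim about time-independent $d(x)$ beyond Theorem 4 and Proposition 11, nor about infinite recording time. We also have not shown that (O) suffices for $n\ge2$ without symmetry. There a ray can cross a thin layer almost tangentially, so the threshold may be different.
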